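\documentclass[9pt,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\renewcommand{\t}{{\mathsf{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\CC}{\mathcal{C}}
\newtheorem{assume}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Problem}{Problem}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Claim}{Claim}
\newtheorem{Remark}{Remark}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\newenvironment{ProofC}{\noindent{\em Proof of Claim 1:\/}}{\hfill $\Box$\par}

\begin{document}
\title{Cooperative Tracking of a Bounded Leader by Mobile Robots with Network-Independent Overshoot: A Quarter-Turn Condition for Switching Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies leader-following tracking of unicycle robots over switching directed networks, with the requirement that the overshoot of the largest error be bounded independently of the network. The leader has bounded position, velocities and angular acceleration, and its velocities are known to the followers. First, a memoryless law is constructed that meets this requirement and gives global $\mathcal{K}$-exponential tracking, for any number of robots and any bounded weights. It needs a leader-rooted spanning tree to be formed, uniformly often, by links of a duration within which the leader always sweeps a quarter turn plus a fixed margin. Then, a converse theorem is proven. For a circular leader and for time-invariant, locally Lipschitz memoryless laws that use relative poses and a compass, it shows that the quarter turn cannot be reduced and that no continuously differentiable law attains both goals. Moreover, a sampled-data law is given for which isolated asynchronous measurements suffice, with no smallness condition on the sampling period. The design extends to all controllable linear agents with skew-symmetric dynamics, given sufficiently long links.
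\end{abstract}

\section{Introduction}
A team of mobile robots seldom keeps its size or its sensing pattern throughout a mission. One would therefore like a distributed law that is tuned once, and whose overshoot does not grow when robots are added or links change. For single integrators, averaging has this property, because it never enlarges the convex hull of the team \cite{Moreau}. A nonholonomic robot cannot move straight toward a neighbor at its side, so this argument is lost. Errors in vehicle formations may be amplified from one member to the next \cite{Seiler}, and bounds that are uniform in the team size have become a standard performance goal \cite{Besselink}.

Cooperative tracking laws for nonholonomic robots were obtained for balanced graphs in \cite{DongFarrell}, for undirected graphs in \cite{Dong}, and for trees in \cite{Maghenem}. Xu, Su, and Cai \cite{XSC} showed that a simple static law gives global $\mathcal{K}$-exponential tracking on every fixed leader-rooted digraph, when the leader is bounded and its angular velocity is persistently exciting (PE). Their transient bound depends on the graph, and they left time-varying networks open. Such networks were treated in \cite{LiuJiang} by a two-stage design that keeps the linear velocities nonzero, and in \cite{SPL} by exchanging the states of consensus filters. The picture is similar for neutrally stable linear agents. Static linear coupling works on fixed digraphs \cite{Tuna} and on jointly connected undirected graphs \cite{SuHuang}, and sufficient conditions for switching digraphs are given in \cite{Qin}. The network-independent laws of \cite{Scardovi} for general switching digraphs need either full actuation or an exchange of controller states, and a simulation there shows static linear coupling failing for harmonic oscillators.

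Sampled-data laws were developed in \cite{Chu} for undirected graphs and in \cite{XSC} for fixed digraphs. The period certified in \cite{XSC} depends on the graph, and is below $10^{-5}$ in the example given there.

In this paper, we ask when robots that only sense one another can enjoy the guarantee that averaging gives to single integrators, namely exponential convergence on switching digraphs with one overshoot bound for all of them. There are three main contributions.

Firstly, we construct a memoryless law with this guarantee for a bounded leader, provided that the links that connect the team last for more than a quarter turn of the leader. The law keeps the errors inside a tetrahedron. Replacing the convex hull by a simplex with fixed face normals was proposed by Angeli and Bliman \cite[Example 3]{Angeli} in discrete time, and boxes were used in \cite{Meng}. The agents in those works can always step into the prescribed set. Here they often cannot, and a neighbor may move while they wait.

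Secondly, we prove a converse. A memoryless relative law with recurrent time dependence has a network-independent overshoot bound if and only if it satisfies a maximum principle in sufficiently many fixed directions. For a circular leader and time-invariant laws, it follows that the quarter turn is the exact threshold, and that smooth feedback cannot give the guarantee however long the links last.

Thirdly, we show that holding one sample per neighbor removes the condition on the link duration, and allows arbitrarily long and asynchronous sampling periods. We also carry the design over to all controllable linear agents with skew-symmetric dynamics. For harmonic oscillators under recurrent memoryless laws, the exact threshold is one third of a period.

Section \ref{sec-2} states the problem and two lemmas. Section \ref{sec-3} contains the main results, Section \ref{sec-4} a worked example, and Section \ref{sec-5} the conclusions.

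\textit{Notations}: $\Vert\cdot\Vert$ is the Euclidean norm, $B(y,r)$ is the closed ball with center $y$ and radius $r$, and $[a]_+=\max\{a,0\}$. $R(\theta)$ is the planar rotation by $\theta$, and $e(\theta)=[\cos\theta,\sin\theta]^{\t}$. In the proofs, $c$ and $C$ are positive constants whose values may change from line to line. They may depend on the design parameters, the leader's bounds and the network, but not on time or on the solution.

\section{Problem Formulation and Preliminaries}\label{sec-2}
Consider a leader, labeled $0$, and $N$ followers,
\begin{align}\label{robot}
\dot p_i=v_ie(\theta_i),\quad \dot\theta_i=\omega_i,\quad i=0,1,\dots,N,
\end{align}
with positions $p_i\in\R^2$ and headings $\theta_i\in\R$. As in \cite{XSC}, the functions $v_0(t)$ and $\omega_0(t)$ are known to all followers. The network is described by measurable weights $a_{ij}(t)\ge0$, $1\le i\le N$, $0\le j\le N$. The edge $(j,i)$ is present, and robot $i$ senses robot $j$, when $a_{ij}(t)>0$.

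\begin{Definition}\label{def-net}
Let $\tau>0$. The weights form a \emph{$\tau$-network} if there are $\bar a,\underline a,T>0$ with the following properties. First, $\sum_ja_{ij}(t)\le\bar a$ for all $i$ and $t$. Second, call an interval of length $\tau$ on which $a_{ij}\ge\underline a$ a \emph{contact} of $(j,i)$. Then, for every $t\ge0$, the edges having a contact inside $[t,t+T]$ contain a spanning tree rooted at $0$.
\end{Definition}

Apart from these contacts, links may appear and disappear arbitrarily. A fixed leader-rooted digraph is a $\tau$-network for every $\tau$. A \emph{memoryless law} is one of the form
\begin{align}\label{class}
\begin{bmatrix}v_i\\ \omega_i\end{bmatrix}=\begin{bmatrix}v_0\\ \omega_0\end{bmatrix}+\sum_{j}a_{ij}(t)\,\phi(t,\theta_i,p_j-p_i,\theta_j-\theta_i).
\end{align}
It uses relative poses and a compass. Let
$$E(t)=\max_i\Vert(p_i(t)-p_0(t),\theta_i(t)-\theta_0(t))\Vert.$$

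\begin{Problem}\label{prob}
Given $\tau$, find one law and one constant $\Gamma$ such that, on every $\tau$-network of every size, and for all $t_0\ge0$ and all initial states, the solution exists for $t\ge t_0$ and satisfies
\begin{align}
E(t)&\le\Gamma E(t_0),\label{over}\\
E(t)&\le K(E(t_0))\,E(t_0)\,e^{-\lambda(t-t_0)}.\label{conv}
\end{align}
The rate $\lambda>0$ and the nondecreasing function $K$ may depend on the network, but not on $t_0$ or on the initial states.
\end{Problem}

Estimate \eqref{conv} implies global $\mathcal K$-exponential stability. Constant formation offsets are included by translating the $p_i$. We make two assumptions on the leader.

\begin{assume}\label{as-1}
$v_0$ is continuous, $\omega_0$ is differentiable, $p_0$ and $v_0$ are bounded, and $|\omega_0|,|\dot\omega_0|\le\bar\omega$ for some $\bar\omega$.
\end{assume}

\begin{assume}\label{as-2}
There is $\varsigma\in(0,\pi/8]$ such that $\max_J\theta_0-\min_J\theta_0\ge\pi/2+4\varsigma$ for every closed time interval $J$ of length $\tau$.
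\end{assume}

\begin{Remark}
Boundedness of $p_0$ is necessary for \eqref{over} under any law \eqref{class}. Indeed, a follower may be isolated for an arbitrarily long initial period, during which it traces a rotated copy of the leader's path. Assumption \ref{as-2} is stronger than the PE condition of \cite{XSC}. However, it holds for some $\tau$ whenever a bounded leader keeps moving forward. If $v_0\ge\underline v>0$ and the heading sweeps at most $2\pi/3$ in time $\tau$, then the leader is displaced by at least $\underline v\tau/2$. This is impossible for $\tau>4\sup\Vert p_0\Vert/\underline v$.
\end{Remark}

We first remove the drift from the error dynamics. Fix one solution $\rho=[\rho_1,\rho_2]^{\t}$ of
\begin{align}\label{rho}
\dot\rho_1=v_0+\omega_0\rho_2,\quad\dot\rho_2=-\omega_0\rho_1.
\end{align}
This is an open-loop signal, the same for all followers, and it requires no knowledge of the leader's pose. Let
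\begin{align}\label{zdef}
q_i=p_i-R(\theta_i)\rho,\quad z_i=(q_i-q_0,\ \theta_i-\theta_0)\in\R^3.
\end{align}
This is a version of the spatial error of \cite{Hampsey}, and it extends the circle centers used in \cite{SPL}.

\begin{Lemma}\label{lem-1}
Under Assumption \ref{as-1}, $\rho$ and $\dot\rho$ are bounded, and each of $E$ and $\max_i\Vert z_i\Vert$ is at most $1+\sup\Vert\rho\Vert$ times the other. If $w\in\R^3$ satisfies
\begin{align}\label{adm}
-w_1\sin\theta_i+w_2\cos\theta_i+\rho_1w_3=0,
\end{align}
then $\dot z_i=w$ under the inputs
\begin{align}\label{inputs}
v_i=v_0+w_1\cos\theta_i+w_2\sin\theta_i-\rho_2w_3,\quad\omega_i=\omega_0+w_3.
\end{align}
\end{Lemma}

\begin{Proof}
Differentiating \eqref{zdef} gives
$$\dot q_i=R(\theta_i)\begin{bmatrix}v_i-v_0+\rho_2(\omega_i-\omega_0)\\-\rho_1(\omega_i-\omega_0)\end{bmatrix}.$$
Thus $q_0$ is constant, and the last statement follows. Also $\Vert\rho\Vert=\Vert p_0-q_0\Vert$ is bounded, and so is $\dot\rho$ by \eqref{rho}. Finally, $\Vert(p_i-p_0)-(q_i-q_0)\Vert\le\Vert\rho\Vert\,|\theta_i-\theta_0|$.
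\end{Proof}

The second lemma serves all our designs. Let $\ell_0,\dots,\ell_n$ be linear forms on $\R^n$ that sum to zero and have no common zero except the origin. They are the face functionals of a simplex. The function
$$S(d)=\sum_k[\ell_k(d)]_+=\frac12\sum_k|\ell_k(d)|$$
is a norm, and $|\ell_k(d)|\le S(d)$. Let $z_0=0$, and let $z_1,\dots,z_N$ be locally absolutely continuous on an interval starting at $t_0$. Put
\begin{align}\label{dij}
d_{ij}(t)=z_j(\sigma_{ij}(t))-z_i(t),
\end{align}
where $\max\{t_0,t-\tau\}\le\sigma_{ij}(t)\le t$. Continuous measurement is the case $\sigma_{ij}(t)=t$. Suppose that $\sum_ja_{ij}\le\bar a$ and that, almost everywhere and for all $i\ge1$ and $k$,
\begin{align}\label{safe}
\ell_k(\dot z_i)\le L\sum_ja_{ij}[\ell_k(d_{ij})]_+-r_i(t)
\end{align}
with a constant $L$ and measurable functions $r_i\ge0$. Let $M_k(t)\ge0$ be the maximum of $\ell_k(z_i(s))$ over $0\le i\le N$ and $\max\{t_0,t-\tau\}\le s\le t$, and let $V(t)=\sum_kM_k(t)$.

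We call an interval $J\subset[t_0,\infty)$ \emph{productive} for $(j,i)$, with constant $c_0\in(0,1]$, if
\begin{align}\label{prod}
S(d_{ij})\ge\epsilon V\ \text{on }J\quad\Longrightarrow\quad\int_Jr_i\,{\rm d}t\ge\frac{c_0\epsilon^6V}{1+V^2}
\end{align}
for all $\epsilon\in(0,1]$ and all $V=V(t_1)>0$ with $t_0\le t_1\le\inf J$.

\begin{Lemma}\label{lem-2}
(i) Each $M_k$ is nonincreasing, and for $t\ge t_1\ge t_0$,
\begin{align}
&S(z_i(t))\le V(t)\le(n+1)\max_jS(z_j(t_0)),\label{b1}\\
&S(d_{ij}(t))\le V(t_1).\label{b2}
\end{align}
(ii) Let the $z_i$ be defined on $[t_0,\infty)$. Suppose that every subinterval of length $T$ contains a productive interval, with the same $c_0$, for each edge of some spanning tree rooted at $0$. Then
$$V(t)\le K(V(t_0))V(t_0)e^{-\lambda(t-t_0)},$$
where $\lambda>0$ and the nondecreasing function $K$ depend only on $n,N,L,\bar a,T,\tau,c_0$.
\end{Lemma}

\begin{Proof}
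(i) Fix $t_1$ and $k$. Let $X(t)$ be the maximum of $[\ell_k(z_i(s))-M_k(t_1)]_+$ over all $i$ and $s\in[t_1,t]$. Wherever $\ell_k(z_i)>M_k(t_1)$, \eqref{safe} gives $\ell_k(\dot z_i)\le L\bar aX$. Hence $X(t)\le L\bar a\int_{t_1}^tX$, and $X=0$ by Gronwall's inequality. This proves the monotonicity and \eqref{b1}. Summing $[\ell_k(d_{ij})]_+\le M_k(t_1)-\ell_k(z_i)$ over $k$ gives \eqref{b2}.

(ii) Fix $t_1$ with $V=V(t_1)>0$, and choose $k$ with $M_k(t_1)\ge V/(n+1)$. The slacks $s_i=M_k(t_1)-\ell_k(z_i)\ge0$ of the followers satisfy $\dot s_i\ge-L\bar as_i+r_i$. With $T_1=N(T+\tau)+\tau$ and $\varrho=e^{-L\bar aT_1}$,
\begin{align}\label{slack}
s_i(t')\ge\varrho\Big(s_i(t)+\int_t^{t'}r_i\Big),\quad t_1\le t\le t'\le t_1+T_1.
\end{align}
Define
$$\eta_0=\frac1{n+1},\quad\eta_{l+1}=\frac{\varrho c_0(\eta_l/2)^6}{1+V^2},\quad t^l=t_1+l(T+\tau).$$
We show that, for $l=0,\dots,N$, some set of $l+1$ agents containing the leader has $s_j\ge\eta_lV$ on $[t^l,t_1+T_1]$. For $l=0$ this is the choice of $k$. Given such a set with $l<N$, the window $[t^l+\tau,t^{l+1}]$ contains a productive interval $J$ for an edge $(j,i)$ that leaves the set. On $J$ we have $s_j(\sigma_{ij}(t))\ge\eta_lV$. So either $s_i\ge\eta_lV/2$ somewhere on $J$, or $S(d_{ij})\ge|\ell_k(d_{ij})|\ge\eta_lV/2$ throughout $J$. In both cases \eqref{prod} and \eqref{slack} give $s_i\ge\eta_{l+1}V$ on $[t^{l+1},t_1+T_1]$, and we add $i$ to the set.

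The case $l=N$ yields $V(t_1+T_1)\le(1-\eta(V))V$, where $\eta(V)=\eta_N\in(0,1)$ is nonincreasing in $V$. Hence $V(t)\le1$ after
$$l_0=\lceil[\ln V(t_0)]_+/\eta(V(t_0))\rceil$$
periods of length $T_1$. Every later period multiplies $V$ by at most $1-\eta(1)=:e^{-\lambda T_1}$. The estimate follows with $K=e^{\lambda T_1(l_0+1)}$.
\end{Proof}

Propagating a slack along a spanning tree is a standard consensus argument, cf.\ \cite{Moreau,Meng}. The work lies in obtaining \eqref{safe} and \eqref{prod} under the constraint \eqref{adm}.

\section{Main Results}\label{sec-3}
We first solve Problem \ref{prob} by a memoryless law. We then prove the converse theorem and deduce that the quarter turn is sharp. Finally, we treat sampled measurements and linear agents.

\subsection{Memoryless Feedback Control Synthesis}
Let $\omega_*=\varsigma/\tau$. By Lemma \ref{lem-1}, we can choose $\Lambda>0$ so large that $\xi=\rho_1/(2\Lambda)$ satisfies
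\begin{align}\label{xi}
|\xi|\le\varsigma/4,\quad|\dot\xi|\le\omega_*/8.
\end{align}
Define four linear forms of $w\in\R^3$ and four numbers by
\begin{align*}
\ell_0&=w_1+\Lambda w_3,&h_0&=-\sin\theta+\xi,\\
\ell_1&=w_2-\Lambda w_3,&h_1&=\cos\theta-\xi,\\
\ell_2&=-w_1+\Lambda w_3,&h_2&=\sin\theta+\xi,\\
\ell_3&=-w_2-\Lambda w_3,&h_3&=-\cos\theta-\xi.
\end{align*}
Both families sum to zero. For $\theta=\theta_i$, the constraint \eqref{adm} reads $\sum_kh_k\ell_k(w)=0$. For $d\ne0$, set
\begin{align*}
&\delta_k=[\ell_k(d)]_+,\quad m=\frac1{S(d)}\sum_kh_k\delta_k,\\
&\alpha_k=[h_k-m]_+,\quad\beta_k=[m-h_k]_+,\\
&P=\sum_k\alpha_k^2,\quad Q=\sum_k\beta_k^2,\\
&\mu_k=PQ+4Q[m]_+\alpha_k+4P[-m]_+\beta_k.
\end{align*}
Let $F(t,\theta,0)=0$, and otherwise define $F(t,\theta,d)\in\R^3$ by
\begin{align}\label{F}
\ell_k(F)=\delta_k\sum_l\mu_l-S(d)\mu_k,\quad k=0,\dots,3.
\end{align}
The right-hand sides sum to zero, so $F$ exists and is unique. Robot $i$ applies \eqref{inputs} with
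\begin{align}\label{law}
w=g(t)\sum_ja_{ij}(t)F(t,\theta_i,d_{ij}),\quad g=[\,|\omega_0|-\omega_*]_+,
\end{align}
where $d_{ij}=z_j-z_i$. Since $q_j-q_i=p_j-p_i-(R(\theta_j)-R(\theta_i))\rho$, this law has the form \eqref{class}.

\begin{Theorem}\label{thm-1}
Under Assumptions \ref{as-1} and \ref{as-2}, the law \eqref{inputs}, \eqref{law} solves Problem \ref{prob}. The constant $\Gamma$ depends only on $\Lambda$ and $\sup\Vert\rho\Vert$.
\end{Theorem}

\begin{Proof}
The proof has three steps.

\textit{Step 1: The commanded velocity is admissible.} We have $\sum_k(h_k-m)=-4m$, $\sum_k\alpha_k(h_k-m)=P$, and $\sum_k\beta_k(h_k-m)=-Q$. Therefore
$$\sum_k\mu_k(h_k-m)=4PQ\big(-m+[m]_+-[-m]_+\big)=0.$$
It follows that $\sum_kh_k\ell_k(F)=S(d)\sum_k\mu_k(m-h_k)=0$. So \eqref{law} satisfies \eqref{adm}, and $\dot z_i=w$. Each $\ell_k(F)$ is $S(d)$ times a Lipschitz function of the bounded quantities $h_l$ and $\delta_l/S(d)$. Hence $F$ is locally Lipschitz in $(\theta,d)$, and solutions exist locally and are unique.

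\textit{Step 2: The overshoot is bounded.} The $\mu_k$ are bounded. As $\alpha_k\le\sqrt P$ and $\beta_k\le\sqrt Q$, they satisfy $PQ\le\mu_k\le C\sqrt{PQ}$. Thus
\begin{align}\label{Fb}
\ell_k(F)\le C\delta_k-S(d)PQ,\quad S(F)\le CS(d)\sqrt{PQ}.
\end{align}
So \eqref{safe} holds with
\begin{align}\label{ri}
r_i=g\sum_ja_{ij}S(d_{ij})P_{ij}Q_{ij},
\end{align}
where $P_{ij},Q_{ij}$ are evaluated at $(t,\theta_i,d_{ij})$. By \eqref{b1}, $S(z_i(t))\le4\max_jS(z_j(t_0))$. This gives existence for all $t\ge t_0$ and, with Lemma \ref{lem-1}, the bound \eqref{over}.

\textit{Step 3: The errors converge.} We use the following claim, which is proven in the Appendix.
\begin{Claim}\label{claim}
There is $c_0$, independent of the solution, such that every contact of $(j,i)$ on which $\sigma_{ij}$ is either the identity or a constant is productive with constant $c_0$.
\end{Claim}
Here $\sigma_{ij}(t)=t$. Lemma \ref{lem-2}(ii), \eqref{b1} and Lemma \ref{lem-1} now give \eqref{conv}.
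\end{Proof}

\begin{Remark}
By \eqref{Fb}, a robot moves toward a face of the tetrahedron only if some neighbor is closer to that face. The weights $\mu_k$ offset this motion by a retreat from the other faces, in proportions that involve no sideslip. The factor $g$ freezes all errors while the leader is not turning. This prevents a neighbor from slipping past a robot whose heading stays parallel to an edge of the tetrahedron.
\end{Remark}

\subsection{A Converse Theorem and the Sharpness of the Quarter Turn}
Consider a general network in $\R^n$,
\begin{align}\label{gen}
\dot z_i=\sum_ja_{ij}(t)f\big(t+\chi(z_i),z_j-z_i\big),\quad z_0=0,
\end{align}
where $\chi$ is a linear form and $f:\R\times\R^n\to\R^n$ is locally Lipschitz. We call $f$ \emph{recurrent} if $f(s+s_l,d)\to f(s,d)$ locally uniformly for some sequence $s_l\to\infty$. This includes periodic and quasi-periodic time dependence. Let $\NN$ be the set of unit vectors $\nu$ such that
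\begin{align}\label{maxp}
\nu^{\t}d\le0\quad\Longrightarrow\quad\nu^{\t}f(s,d)\le0\quad\text{for all }s.
\end{align}
By continuity it is enough to check \eqref{maxp} for $\nu^{\t}d<0$, so $\NN$ is closed.

\begin{Theorem}\label{thm-2}
Let $f$ be locally Lipschitz and recurrent, and let $\tau>0$ and $\Gamma\ge1$. The bound $\max_i\Vert z_i(t)\Vert\le\Gamma\max_i\Vert z_i(t_0)\Vert$ holds for all solutions of \eqref{gen} on all $\tau$-networks if and only if
\begin{align}\label{span}
\text{for each unit vector $w$, some $\nu\in\NN$ has }\nu^{\t}w\ge1/\Gamma.
\end{align}
\end{Theorem}

\begin{Proof}
Suppose that \eqref{span} holds, and let $\nu\in\NN$. Comparing $d$ with $d-[\nu^{\t}d]_+\nu$ gives $\nu^{\t}f(s,d)\le L[\nu^{\t}d]_+$ on each bounded set. As in Lemma \ref{lem-2}(i), $\max_i\nu^{\t}z_i$ is nonincreasing. Applying \eqref{span} to the direction of $z_i(t)$ gives the bound. The converse takes three steps.

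\textit{Step 1: An invariant set.} Fix a large $r$. Consider teams of any size that start at time $0$ in $B(0,r+1)$ and use piecewise constant weights in $\{0,1\}$. Let $\CC$ be the closure of the set of states that a follower can reach in finite time. Every finite schedule extends to a $\tau$-network, by linking all followers to the leader afterwards. Hence
$$B(0,r+1)\subset\CC\subset B(0,\Gamma(r+1)).$$
We claim that, for every $y'\in\CC$ and every real initial time $t_1$, the set $\CC$ is forward invariant for
\begin{align}\label{one}
\dot z=f(t+\chi(z),y'-z).
\end{align}
Let $y\in\CC$. Run two teams side by side, so that a follower of the first comes close to $y$ and a follower of the second comes close to $y'$. Stop each team by setting its weights to zero. From time $t_1+s_l$ on, let the first follower sense the second. Its trajectory stays in $\CC$. As $l\to\infty$ and the approximations improve, this trajectory, shifted by $s_l$, converges locally uniformly to the solution of \eqref{one} with $z(t_1)=y$. The claim follows.

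\textit{Step 2: A touching ball.} Fix a unit vector $w$ and $0<\kappa<1/\Gamma$, and take $r>\kappa\Gamma(r+1)$. Consider the balls $B_b=B(bw,r-\kappa b)$ for $0\le b\le\Gamma(r+1)$. The first lies in $\operatorname{int}\CC$ and the last does not. Let $b^*>0$ be the smallest $b$ with $B_b\not\subset\operatorname{int}\CC$, and put $r'=r-\kappa b^*$. Note that $r'\to\infty$ as $r\to\infty$.

The interior of $B_{b^*}$ is covered by the earlier balls. So $B_{b^*}\subset\CC$, and there is a point
$$y=b^*w+r'\nu\notin\operatorname{int}\CC,\quad\Vert\nu\Vert=1.$$
The function $\Vert y-bw\Vert-r+\kappa b$ is positive for $b<b^*$ and zero at $b^*$. Its derivative there is $\kappa-\nu^{\t}w$, so $\nu^{\t}w\ge\kappa$.

\textit{Step 3: The maximum principle.} Let $d$ satisfy
\begin{align}\label{inball}
\Vert d\Vert^2+2r'\nu^{\t}d\le0,
\end{align}
so that $y'=y+d\in B_{b^*}$. Suppose that $\nu^{\t}f(s,d)>0$ for some $s$. Consider the solution of \eqref{one} that passes through $y$ at time $t_2=s-\chi(y)$. At a slightly earlier time $t_1$ it lies in the interior of $B_{b^*}$. The flow from $t_1$ to $t_2$ is an open map, and it sends $\CC$ into $\CC$. Hence $y\in\operatorname{int}\CC$, a contradiction. Thus $\nu^{\t}f(s,d)\le0$ whenever \eqref{inball} holds.

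Now let $r\to\infty$ along a sequence for which $\nu\to\nu^*$. Any fixed $d$ with $\nu^{*\t}d<0$ eventually satisfies \eqref{inball}. So $\nu^*\in\NN$ and $\nu^{*\t}w\ge\kappa$. Letting $\kappa\to1/\Gamma$ proves \eqref{span}.
\end{Proof}

\begin{Remark}
Testing invariance with touching balls goes back to Bony \cite{Bony}. Theorem \ref{thm-2} says that hull conditions of the kind assumed in \cite{Moreau,Angeli,Meng} are necessary as well as sufficient for a uniform overshoot bound, although neither $f$ nor $\CC$ is assumed to have any convexity. Step 1 uses the freedom in Definition \ref{def-net} to have short links in addition to the contacts.
\end{Remark}

Two consequences of \eqref{span} will be used. Call a convex cone $\mathcal K$ \emph{trapping} if $f(s,\mathcal K)\subset\mathcal K$ for all $s$. Any intersection of half-spaces $\{\nu^{\t}w\le0\}$ with $\nu\in\NN$ is trapping.

(C1) By \eqref{span}, $0$ is in the convex hull of $\NN$. A minimal subset with this property consists of $l+1$ vectors that span a space of dimension $l\ge1$, and they are the outer normals of a simplex in that space. The intersection $W$ of their half-spaces is their common kernel, so it is a trapping subspace of dimension $n-l$. The same construction can be repeated inside $W$ with the nonzero projections of the vectors in $\NN$.

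(C2) By \eqref{span}, $f(s,0)=0$. If $f$ is odd in $d$, then \eqref{maxp} makes each hyperplane $\nu^\perp$, $\nu\in\NN$, trapping. Since $\NN$ spans $\R^n$, there are $n$ linearly independent trapping lines. If $f$ is $C^1$, then \eqref{maxp} passes to its linearization in $d$ at $0$, and the same conclusion holds for the linearization.

\begin{Theorem}\label{thm-3}
Let $v_0$ and $\omega_0\ne0$ be constant. Consider the laws \eqref{class} in which $\phi$ is independent of $t$, locally Lipschitz, and $2\pi$-periodic in the argument $\theta_i$. Some such law solves Problem \ref{prob} if and only if
$$|\omega_0|\tau>\pi/2.$$
No such law of class $C^1$ solves Problem \ref{prob}, for any $\tau$.
\end{Theorem}

\begin{Proof}
Take the constant solution $\rho=[0,-v_0/\omega_0]^{\t}$ of \eqref{rho}. If $|\omega_0|\tau>\pi/2$, then Theorem \ref{thm-1} applies, and its law belongs to the stated class.

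Conversely, let a law in this class solve Problem \ref{prob}. Since $\theta_i=\theta_0(0)+\omega_0t+z_{i3}$, the closed loop has the form \eqref{gen} with $\chi(z)=z_3/\omega_0$ and $f$ periodic. We write $f(\theta_i,d)$ for it. By Lemma \ref{lem-1} and Theorem \ref{thm-2}, \eqref{span} holds for some constant. Call the third axis \emph{vertical}, and let $\bar w=[w_1,w_2]^{\t}$ be the projection of $w$. As $\rho_1=0$, the vector $\bar f(\theta,d)$ is parallel to $e(\theta)$.

\textit{Step 1: No trapping subspace projects onto a line.} On such a subspace, $\bar f(\theta,d)=0$ for all but isolated $\theta$, and hence for all $\theta$. A single follower that starts in the subspace stays there with $\bar z_1$ constant. This contradicts \eqref{conv}.

The same argument excludes $C^1$ laws. By (C2), the linearization has a nonvertical trapping line, so the linearized equation of a single follower has a solution that does not decay. But differentiating the solution with respect to its initial state shows that this equation inherits the exponential decay in \eqref{conv}.

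From now on, suppose that $|\omega_0|\tau\le\pi/2$. Call a trapping cone \emph{narrow} if it is nonzero, contains no nonzero vertical vector, and projects into a sector of angle at most $\pi/2$.

\textit{Step 2: There is no narrow cone.} Let $\mathcal K$ be narrow, and let $0\ne d\in\mathcal K$. For $\theta$ in some open arc of length $\pi/2$, the line spanned by $e(\theta)$ meets the sector only at $0$. There $\bar f(\theta,d)=0$, and so $f(\theta,d)=0$. By continuity this holds on the closed arc. Start a single follower at $z_1=-d$, and link it to the leader exactly when $\theta_0(t)-d_3$ lies in this arc modulo $2\pi$. This is a $\tau$-network on which $z_1$ is constant, contradicting \eqref{conv}.

\textit{Step 3: There is a narrow cone.} Take $l$ and $W$ from (C1). We use the fact that a convex quadrilateral has an angle of at most $\pi/2$, and that a triangle has two acute angles.

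Case 1: $l=3$. The four normals define a tetrahedron, which projects onto a quadrilateral or a triangle. At most one of its edges is vertical, and if one is, the projection is a triangle. So the projection has a corner of angle at most $\pi/2$ whose preimage is a single vertex. The tangent cone at that vertex is narrow.

Case 2: $l=2$. By Step 1, the line $W$ is vertical, so the three normals are those of a horizontal triangle. By \eqref{span}, there are $\nu^+,\nu^-\in\NN$ with positive and negative third components, respectively. Let $\mathcal W$ be the intersection of their half-spaces. It contains no nonzero vertical vector, and its projection contains a closed half-plane. Consider the side of the triangle that joins two acute corners. One of its two orientations lies in that half-plane, and it belongs to the tangent sector of the corner from which it starts. The vectors of $\mathcal W$ that project into this sector form a narrow cone.

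Case 3: $l=1$. By Step 1, the plane $W$ projects bijectively and contains no trapping line. Repeating (C1) inside $W$ therefore gives a triangle. Its tangent cone in $W$ at a vertex that projects to an acute corner is narrow.

Steps 2 and 3 contradict each other, so $|\omega_0|\tau>\pi/2$.
\end{Proof}

\subsection{Sampled-Data Feedback Control Synthesis}
Suppose now that robot $i$ can measure robot $j$ only at the instants of a locally finite set $\mathcal T_{ij}$. These sets need not be periodic or synchronized.

\begin{assume}\label{as-3}
There is $T_0>0$ such that, for every $t\ge0$, the edges $(j,i)$ with $\mathcal T_{ij}\cap[t,t+T_0]\ne\emptyset$ contain a spanning tree rooted at $0$.
\end{assume}

No sample is held before $t_0$. At an instant $\sigma\in\mathcal T_{ij}$, robot $i$ takes a sample of robot $j$ unless it is already holding one. It holds the sample during $[\sigma,\sigma+\tau)$ and corrects it for its own commanded motion:
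\begin{align}\label{hold}
d_{ij}(\sigma)=z_j(\sigma)-z_i(\sigma),\quad\dot d_{ij}=-w.
\end{align}
It applies \eqref{inputs}, \eqref{law} with its current heading, with $a_{ij}=1$ while a sample of $j$ is held, and with $a_{ij}=0$ otherwise.

\begin{Theorem}\label{thm-4}
Under Assumptions \ref{as-1}--\ref{as-3}, for every $N$ and every $T_0$, the sampled-data law achieves \eqref{over} and \eqref{conv}, with the same $\Gamma$ as in Theorem \ref{thm-1}.
\end{Theorem}

\begin{Proof}
Since $\dot z_i=w$, \eqref{hold} gives \eqref{dij} with $\sigma_{ij}(t)=\sigma$ on each holding interval. Steps 1 and 2 in the proof of Theorem \ref{thm-1} apply unchanged, with $\bar a=N$ and $\underline a=1$. Every instant of $\mathcal T_{ij}$ after $t_0$ lies in a holding interval of $(j,i)$. So every window of length $T=T_0+2\tau$ after $t_0$ contains a complete holding interval for each edge of a spanning tree rooted at $0$. These intervals are productive by Claim \ref{claim}, and Lemma \ref{lem-2}(ii) gives \eqref{conv}.
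\end{Proof}

\begin{Remark}
In contrast to the emulation design of \cite{XSC}, the robots need not know $T_0$, and the sampling period affects only $K$ and $\lambda$. Samples may be skipped or lost in any pattern that preserves Assumption \ref{as-3}. No controller state is transmitted.
\end{Remark}

\subsection{Extension to Linear Agents}
Consider $\dot x_i=Ax_i+Bu_i$ in $\R^n$ with $u_0=0$, where $A^{\t}=-A$ and $(A,B)$ is controllable. Problem \ref{prob} is now read with $E=\max_i\Vert x_i-x_0\Vert$. With $z_i=e^{-At}(x_i-x_0)$ and $G(t)=e^{-At}B$, we have $\dot z_i=G(t)u_i$. An \emph{admissible law} is a memoryless law $u_i=\sum_ja_{ij}\phi(t,z_j-z_i)$ for which $f=G\phi$ is locally Lipschitz and recurrent.

\begin{Theorem}\label{thm-5}
For these agents, the following hold.
\begin{enumerate}
\item[(a)] One admissible law solves Problem \ref{prob} for all sufficiently large $\tau$, with $K$ constant.
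\item[(b)] If $\operatorname{rank}B<n$, then no admissible law that is $C^1$, or odd in $z_j-z_i$, solves Problem \ref{prob} for any $\tau$.
\item[(c)] For the harmonic oscillator $G(t)=e(t)$, some admissible law solves Problem \ref{prob} if and only if $\tau>2\pi/3$.
\end{enumerate}
\end{Theorem}

\begin{Proof}
(a) By controllability, the vectors $G(t)u$ include a basis $b_1,\dots,b_n$. Each coordinate of $G(t)u$ in this basis is a nonzero analytic function of $(t,u)$. So some $b_0$ of the same form has no zero coordinate. After rescaling, $b_k=G(t_k)u^k$ and $\sum_{k=0}^nb_k=0$. Define $\ell_l$ by $\ell_l(b_k)=-1$ for $k\ne l$, so that $\ell_l(b_l)=n$. These forms sum to zero and have no common zero except the origin.

For each $k$, consider the numbers $-\ell_l(G(t)u^k)$, $l\ne k$. If they all have the same sign, let $\gamma_k(t)$ be the one of least modulus. Otherwise let $\gamma_k(t)=0$. Then $\gamma_k\ell_l(Gu^k)\le-\gamma_k^2$ for $l\ne k$. The function $\gamma_k$ is a Lipschitz function of the almost periodic matrix $e^{-At}$, and $\gamma_k(t_k)=1$. Hence, for large $\tau$,
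\begin{align}\label{pe}
\int_J\gamma_k^2\,{\rm d}t\ge c\quad\text{for all $k$ and all $J$ of length }\tau.
\end{align}
Take the admissible law $\phi(t,d)=\sum_k\gamma_k(t)[\ell_k(d)]_+u^k$, and put $r_i=\sum_{j,k}a_{ij}\gamma_k^2[\ell_k(d_{ij})]_+$. Then
\begin{align}\label{linsafe}
\ell_k(\dot z_i)\le C|\gamma_k|\sum_ja_{ij}[\ell_k(d_{ij})]_+-r_i.
\end{align}
This implies \eqref{safe}, and hence \eqref{over}.

Let $J$ be a contact of $(j,i)$ with $S(d_{ij})\ge\epsilon V$, as in \eqref{prod}. Write $I=\int_Jr_i$ and $\delta_k=[\ell_k(d_{ij})]_+$. By \eqref{b2} and \eqref{linsafe}, $\ell_k(\dot z_j)\le C|\gamma_k|V$. By \eqref{b2} and the Cauchy--Schwarz inequality, both $\Vert\dot z_i\Vert$ and $|\gamma_k|\delta_k$ are at most $C\sqrt{Vr_i}$ on $J$. Therefore
$$\frac{\rm d}{{\rm d}t}\delta_k^2\le CV|\gamma_k|\delta_k+CV\Vert\dot z_i\Vert\le CV\sqrt{Vr_i}.$$
By \eqref{pe}, $\inf_J\delta_k\le CI$. So, at the right end of $J$, $\delta_k^2\le C(I^2+V\sqrt{VI})$ for every $k$. As $\sum_k\delta_k\ge\epsilon V$ there, we get $I\ge c\epsilon^4V$. Thus $J$ is productive, and Lemma \ref{lem-2} gives \eqref{conv}. The closed loop is positively homogeneous, so $K$ can be taken constant.

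(b) By Theorem \ref{thm-2} and (C2), $f$ or its linearization has $n$ independent trapping lines. By \eqref{conv} for a single follower, it does not vanish identically on any of them. So a vector $w$ spanning such a line lies in the range of $G(t)$ on an open set of times. That is, $e^{At}w$ lies in the range of $B$ on this set, and by analyticity also at $t=0$. Hence $\operatorname{rank}B=n$.

(c) In (a), take $b_k=e(2\pi k/3)$ and $u^k=1$. Then $\gamma_k(t)\ne0$ exactly when $t$ is at distance less than $\pi/6$ from $2\pi k/3+\pi\mathbb Z$. So \eqref{pe} holds for $\tau>2\pi/3$.

Conversely, a solution of Problem \ref{prob} has no trapping line, by the argument in (b). So (C1) gives a triangle, and one of its vertex cones has angle at most $\pi/3$. For $d$ in this cone, $f(t,d)$ vanishes on a closed interval of length $2\pi/3$ and on its translates by $\pi\mathbb Z$. A follower at $-d$ that is linked only at these times never moves. Hence $\tau>2\pi/3$.
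\end{Proof}

\section{Example}\label{sec-4}
We work out by hand the case $v_0=4$, $\omega_0=0.8$, which is the limiting motion of the leader in the example of \cite{XSC}. Here $\rho=[0,-5]^{\t}$, $\xi=0$, and $q_i$ is the center of the circle that robot $i$ traces under the leader's inputs. The threshold in Theorem \ref{thm-3} is $\tau=5\pi/8\approx1.96$. Any $\Lambda$ satisfies \eqref{xi}. For $\Lambda=1/\sqrt2$ the tetrahedron is regular, so its circumradius is three times its inradius. Lemma \ref{lem-2}(i) then gives
$$\max_i\Vert z_i(t)\Vert\le3\max_i\Vert z_i(t_0)\Vert$$
for every team size, all bounded weights and every switching pattern.

Let $d=[0,1,0]^{\t}$, so that $m=\cos\theta$. If $|\cos\theta|\ge|\sin\theta|$, then $PQ=0$ and $F=0$, and the robot waits for up to a quarter turn. At $\theta=\pi/2$ we have $P=Q=\mu_k=1$ and $F=[0,2,-\sqrt2]^{\t}$. The robot moves its center toward that of its neighbor, and it also steers, although the two headings agree. This steering is needed. A time-invariant law that keeps aligned headings aligned reduces to Theorem \ref{thm-5}(c), and so requires a third of a turn.

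For comparison, with aligned headings the law of \cite{XSC} gives $f(\theta,d)=k_ve(\theta)e(\theta)^{\t}d$ for the position errors. Given a unit vector $\nu$, take a unit vector $d\perp\nu$ and let $e(\theta)$ bisect the two. Then $\nu^{\t}f=k_v/2>0$. So $\NN$ is empty, and by Theorem \ref{thm-2} that law has no overshoot bound valid on all $\tau$-networks, for any gain and any $\tau$.

\section{Conclusions}\label{sec-5}
For a bounded leader with known velocities, a memoryless law achieves global $\mathcal K$-exponential tracking over switching digraphs with a network-independent overshoot, when the connecting links last for more than a quarter turn. A converse theorem shows that this duration is exact for circular leaders and time-invariant laws, and that such laws must be nonsmooth. Holding samples removes the condition on the link duration. The rate obtained from Lemma \ref{lem-2} deteriorates quickly with $N$, and we have not tried to optimize it. It remains open what can be achieved for PE leaders that sweep less than a quarter turn, and whether explicitly time-varying laws can lower the threshold.

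\appendix
\begin{ProofC}
Let $J$ be such a contact, and let $S(d_{ij})\ge\epsilon V$ on $J$, as in \eqref{prod}. Write $I=\int_Jr_i$, and evaluate $h_k,\delta_k,P,Q$ at $(t,\theta_i,d_{ij})$. By \eqref{ri},
\begin{align}\label{A0}
I\ge\underline a\,\epsilon V\int_JgPQ\,{\rm d}t.
\end{align}
Put $\kappa=c_1\epsilon$, where the constant $c_1\le\varsigma/8$ is fixed below.

By \eqref{b2}, \eqref{Fb} and the Cauchy--Schwarz inequality, $\Vert\dot z_i\Vert\le C\sqrt{Vr_i}$. So $\theta_i-\theta_0$ varies by at most $C\sqrt{VI}$ on $J$. If it varies by more than $\kappa$, then $I\ge c\epsilon^2/V$, which implies \eqref{prod}. We may therefore assume that
\begin{align}\label{A1}
|\theta_i-\theta^*|\le\kappa\ \text{on }J,\quad\text{where }\theta^*=\theta_0+\text{constant}.
\end{align}

Let $\psi(\theta)=|\cos\theta|-|\sin\theta|$. It is $\sqrt2$-Lipschitz, so $|\psi(\theta_i)-\psi(\theta^*)|\le2\kappa$. By \eqref{xi}, $2|\xi|\le\varsigma/2<1/4$. Hence the two largest $h_k$ are $\xi+|\sin\theta_i|$ and $-\xi+|\cos\theta_i|$, and they differ by $|\psi(\theta_i)-2\xi|$. The two smallest are $\xi-|\sin\theta_i|$ and $-\xi-|\cos\theta_i|$, and they differ by $|\psi(\theta_i)+2\xi|$. The same formulas show that, for each $k$,
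\begin{align}\label{A2}
\min\{h_{\max}-h_k,\ h_k-h_{\min}\}\ge(-1)^k\psi(\theta_i)-2|\xi|.
\end{align}
The weights $y_k=\delta_k/S(d_{ij})$ are continuous on $J$ and sum to one. Since $\sqrt P\ge h_{\max}-m$ and $\sqrt Q\ge m-h_{\min}$,
\begin{align}\label{A3}
\sqrt P\ge\sum_ky_k(h_{\max}-h_k),\quad\sqrt Q\ge\sum_ky_k(h_k-h_{\min}).
\end{align}

Next, $(-1)^k\psi\ge\sqrt2\sin\varsigma\ge\varsigma$ on the set
$$k\pi/2+[-\pi/4+\varsigma,\ \pi/4-\varsigma]+\pi\mathbb Z.$$
Its complement has measure $\pi/2+2\varsigma$ per period. So the set meets any interval of length $\pi/2+4\varsigma\le\pi$ in measure at least $2\varsigma$. Let $J_k=\{t\in J:(-1)^k\psi(\theta^*)\ge\varsigma\}$. By Assumption \ref{as-2},
\begin{align}\label{A4}
\int_{J_k}g\,{\rm d}t\ge\int_{J_k}|\omega_0|\,{\rm d}t-\omega_*\tau\ge2\varsigma-\varsigma=\varsigma.
\end{align}
We distinguish two cases.

\textit{Case 1: $\max_ky_k>1/2$ throughout $J$.} By continuity, the maximum is attained by one fixed index $k$. On $J_k$, the right-hand side of \eqref{A2} is at least $\varsigma-2\kappa-\varsigma/2\ge\varsigma/4$. So $PQ\ge(\varsigma/8)^4$ there, by \eqref{A3}. Now \eqref{A0} and \eqref{A4} give $I\ge c\epsilon V$.

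\textit{Case 2: $\max_ky_k(t')\le1/2$ for some $t'\in J$.} By \eqref{b2}, \eqref{law} and \eqref{Fb}, the error of every robot has speed at most $CgV$. As $\sigma_{ij}$ is the identity or a constant, $S(\dot d_{ij})\le CgV$, and so $|\dot y_k|\le Cg/\epsilon$. In view of \eqref{A4}, there is a subinterval $J'\ni t'$ of $J$ such that
$$\int_{J'}g\,{\rm d}t=c_2\epsilon,\quad\max_ky_k\le3/4\ \text{on }J',$$
where $c_2>0$ does not depend on $c_1$. On $J'$, any three indices carry weight at least $1/4$. So \eqref{A3} gives
\begin{align}\label{A5}
\sqrt P\ge\tfrac14|\psi(\theta_i)-2\xi|,\quad\sqrt Q\ge\tfrac14|\psi(\theta_i)+2\xi|.
\end{align}

It remains to show that these two quantities are rarely small. Let
$$Z=\{t\in J:\ g(t)>0,\ \min_{\pm}|\psi(\theta^*)\pm2\xi|\le3\kappa\}.$$
At a point of $Z$, $|\omega_0|>\omega_*$ and $|\psi(\theta^*)|\le3/4$. Within time $t_*=\min\{\omega_*/2,1/8\}/\bar\omega$ of that point, $|\omega_0|\ge\omega_*/2$ and $|\psi(\theta^*)|<1$. Where $|\psi|<1$, the function $\psi$ is smooth and $\psi'^2=2-\psi^2>1$. By \eqref{xi}, both functions $\psi(\theta^*)\pm2\xi$ therefore have continuous derivatives of modulus at least $\omega_*/4$ on this neighborhood.

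Cut $J$ into $\lceil\tau/t_*\rceil$ intervals of length at most $t_*$. Each of them meets $Z$ in measure at most $48\kappa/\omega_*$. Since $g\le\bar\omega$, we can fix $c_1$ so small that $\int_Zg\le c_2\epsilon/2$. At the points of $J'\setminus Z$ where $g>0$, \eqref{A1} and \eqref{A5} give $PQ\ge(\kappa/4)^4$. Hence, by \eqref{A0},
$$I\ge\underline a\,\epsilon V\cdot\frac{c_2\epsilon}2\cdot\Big(\frac{c_1\epsilon}4\Big)^4=c\,\epsilon^6V.$$
Thus \eqref{prod} holds in every case.
\end{ProofC}

\end{document}
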